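# Universal Kriging for Banach-space valued random fields: when does the Operatorial predictor exist?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Best Linear Unbiased prediction for Banach-space valued random fields with known covariance, whose mean depends linearly on an infinite-dimensional parameter. Predictors are measurable linear transformations that commute with expectation, a property that is automatic under Gaussian laws. We assume either that the field is Gaussian, or that it has finite second moments and the target is Hilbert-space valued. The covariance may be singular and non-stationary, and the admissible means need neither form a closed subspace nor belong to the Cameron-Martin space. For drifts parametrized continuously by a separable Fréchet space, or weak\*-to-weak continuously by a dual Banach space, we prove that the Operatorial Kriging predictor exists if and only if an explicit operator is well defined and γ-radonifying. The predictor is then unique, and we derive its Kriging system and its exact error. This extends the Operatorial Ordinary Kriging theorem of Menafoglio and Petris. We also study finite-dimensional approximations, and show that neither of our two assumptions can simply be dropped.

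*Keywords:* Geostatistics, Universal Kriging, Gauss-Markov theorem, measurable linear transformations, radonifying operators

## 1. Introduction

Geostatistical data increasingly consist of curves, surfaces or distributions. The best-known Kriging methods for such data combine the observations through scalar weights (Giraldo et al., 2011; Menafoglio et al., 2013) or through Hilbert-Schmidt operators (Nerini et al., 2010). Menafoglio and Petris (2016) placed these methods in a common framework by optimizing over all measurable linear transformations of the data. Their main theorem concerns a stationary Gaussian field in a Hilbert space, with injective covariance and unknown constant mean. They indicate Universal Kriging and Banach spaces as directions for further work.

A constant mean is special, because it can be removed by differencing the observations. A general drift cannot always be removed by continuous operations. If the mean is the response of a smoothing system to an unknown input, for instance, the admissible means are typically dense in the data space, and no non-zero continuous functional annihilates them. Moreover, different means may induce mutually singular laws, under all of which a single predictor has to be defined.

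In this work we determine when the Operatorial predictor exists for such drifts. We consider Gaussian fields with Banach-space valued targets, and second-order fields with Hilbert-space valued targets. Under a continuity assumption on the parametrization, only the means lying in the Cameron-Martin space turn out to matter. Unbiasedness at all the other means can be achieved at no cost in variance.

Section 2 reviews earlier work and describes our contributions. Section 3 fixes the setting, and Section 4 proves the extension theorem on which our approach rests. The main result is in Section 5. Section 6 deals with approximations, Section 7 with examples and the role of the assumptions, and Section 8 draws the conclusions.

## 2. Kriging with an infinite-dimensional drift: state of the art and main contributions

Let $E$ and $F$ be real separable Banach spaces and $\Theta$ a real vector space. We observe $X_\theta$ and wish to predict $Y_\theta$, where

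$$X_\theta=A\theta+\varepsilon,\qquad Y_\theta=B\theta+\eta,\qquad \theta\in\Theta. \tag{1}$$

The linear maps $A:\Theta\to E$ and $B:\Theta\to F$ are known, and $\theta$ is unknown. The residuals $\varepsilon$ and $\eta$ are centered, with $\mathbb E\|\varepsilon\|^2+\mathbb E\|\eta\|^2<\infty$.

Ordinary Kriging of a field $\{\mathcal X_{\boldsymbol s}\}$ in a space $\mathcal H$ corresponds to $X_\theta=(\mathcal X_{\boldsymbol s_1},\dots,\mathcal X_{\boldsymbol s_n})$ and $Y_\theta=\mathcal X_{\boldsymbol s_0}$. There $\Theta=F=\mathcal H$, $B=I$, and $A=\mathbf 1:m\mapsto(m,\dots,m)$. Suppose that $\mathcal H$ is a Hilbert space and the field is stationary and Gaussian, with injective data covariance $C$. Theorem 4 of Menafoglio and Petris (2016) states that the Best Linear Unbiased Predictor (BLUP) is then unique and given by

$$\Lambda^*x=M^*x+L(x-\mathbf 1M^*x),\qquad M^*=(\mathbf 1'C^{-1}\mathbf 1)^{-1}\mathbf 1'C^{-1}, \tag{2}$$

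where $L$ is the Simple Kriging operator.

The case of a known mean is well understood. Gaussian conditioning is treated by Mandelbaum (1984), Luschgy (1996), Owhadi and Scovel (2018) and Steinwart (2024). Second-order linear prediction is treated by LaGatta and Hahn (2014) and Klebanov et al. (2021).

For an unknown mean, the reproducing kernel theory of Parzen (1961) takes the means in the Cameron-Martin space. Morley (1979) gives a Gauss-Markov theorem in Hilbert spaces with possibly singular covariance. Tappe (2023) proves one for a closed space of means that is invariant under the covariance. To our knowledge, no existence criterion is available for a non-closed space of means in arbitrary position with respect to the Cameron-Martin space.

Our main result, Theorem 5, provides this criterion under Assumptions 1 and 2 below, together with the Kriging system and the prediction error. For Gaussian fields it also shows that the criterion is not an artifact of linearity: when it fails, no Borel predictor has uniformly tight errors. The main new step is Theorem 3, which constructs a linear predictor with prescribed action on both the drift and the residual.

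As a complement, Theorem 6 identifies the separable Banach parameter spaces for which continuous predictors always approximate the optimum, when the target space has the bounded approximation property.

## 3. Measurable linear transformations on Banach spaces

We write $L^2$ for the space of square-integrable real random variables and $L^2(F)$ for its $F$-valued counterpart. The *coordinates* of $Z\in L^2(F)$ are the variables $y^*(Z)$, $y^*\in F^*$.

Let $\mathcal G$ be the closure in $L^2$ of the set of coordinates of $\varepsilon$. It is a separable Hilbert space. Let $\mathcal G(F)$ consist of the $Z\in L^2(F)$ whose coordinates all lie in $\mathcal G$. Such a $Z$ is determined by the vectors $\mathbb E[uZ]$, $u\in\mathcal G$.

The map $u\mapsto\mathbb E[u\varepsilon]$ from $L^2$ to $E$ has kernel $\mathcal G^\perp$. Its range $H$ is the Cameron-Martin space. Each $h\in H$ equals $\mathbb E[\hat h\varepsilon]$ for a unique $\hat h\in\mathcal G$, and $\|h\|_H=\|\hat h\|_{L^2}$. When $E$ is a Hilbert space, $H$ is the range of $C^{1/2}$. We set

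$$\Theta_0=\{\theta\in\Theta:A\theta\in H\},\qquad H_0=\text{closure of }A\Theta_0\text{ in }H .$$

**Definition 1.** *A Borel map $\Lambda:E\to F$ is a measurable linear transformation (mlt) for model (1) if it is linear on a Borel subspace $D$ and*

*(i) $A\Theta+H\subset D$, and $\varepsilon\in D$ almost surely;*

*(ii) $\Lambda\varepsilon\in L^2(F)$, and $\mathbb E[u\,\Lambda\varepsilon]=\Lambda\,\mathbb E[u\varepsilon]$ for all $u\in L^2$.*

The mlts form a vector space that contains the bounded operators. By (ii), every mlt satisfies

$$\Lambda\varepsilon\in\mathcal G(F),\qquad \Lambda h=\mathbb E[\hat h\,\Lambda\varepsilon]\quad(h\in H). \tag{3}$$

In particular $\mathbb E[\Lambda X_\theta]=\Lambda A\theta$. Hence $\Lambda$ is unbiased for all $\theta$ exactly when $\Lambda A=B$. Its error is then $\eta-\Lambda\varepsilon$, whatever the value of $\theta$.

For Gaussian $\varepsilon$, Definition 1 is the usual one (Mandelbaum, 1984; Luschgy, 1996), with a domain common to all $\theta$. Indeed, let $\Lambda$ be Borel, and linear on a Borel subspace $D$ that contains $A\theta+\varepsilon$ almost surely. By symmetry $D$ also contains $A\theta-\varepsilon$, hence $A\theta$ and $\varepsilon$, almost surely. It is classical that then $H\subset D$ and (3) holds coordinatewise (Bogachev, 1998, Sections 2.4 and 2.10). Fernique's theorem gives $\Lambda\varepsilon\in L^2(F)$, and (ii) follows.

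We use two assumptions, and specify each time which of them is needed.

**Assumption 1.** *The pair $(\varepsilon,\eta)$ is Gaussian, or $F$ is a Hilbert space.*

**Assumption 2.** *One of the following holds:*

*(a) $\Theta$ is a separable Fréchet space, and $A,B$ are continuous;*

*(b) $\Theta$ is the dual of a Banach space, and $A,B$ are weak\*-to-weak continuous.*

We denote by $\Theta'$ the dual of $\Theta$ in case (a), and its given predual in case (b). In both cases $x^*A$ and $y^*B$ belong to $\Theta'$ for all $x^*\in E^*$ and $y^*\in F^*$. Case (a) includes $L^1$, Sobolev spaces and $C^\infty$. Case (b) includes non-separable classes such as Hölder spaces.

**Lemma 1.** *Let $\mathcal K\subset\mathcal G$ be a closed subspace, with orthonormal basis $(\xi_j)$ and orthogonal projection $P_{\mathcal K}$. Let $Z\in L^2(F)$ be centered. If $(\varepsilon,Z)$ is Gaussian or $F$ is a Hilbert space, then*

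$$P_{\mathcal K}Z:=\sum_j\xi_j\,\mathbb E[\xi_jZ]$$

*converges in $L^2(F)$, and $y^*(P_{\mathcal K}Z)=P_{\mathcal K}\,y^*(Z)$ for all $y^*\in F^*$.*

*Proof.* In the Gaussian case the partial sums form the martingale $\mathbb E[Z\mid\xi_1,\dots,\xi_n]$, which converges in $L^2(F)$. In the Hilbert case the summands are orthogonal, and Bessel's inequality gives $\sum_j\|\mathbb E[\xi_jZ]\|^2\le\mathbb E\|Z\|^2$. The last identity follows by applying $y^*$ to the series. ∎

Throughout, $\gamma_j$ are independent standard normal variables. A bounded operator $T:H_0\to F$ is *γ-radonifying* if $\sum_j\gamma_jTh_j$ converges in $L^2(F)$ for one, equivalently every, orthonormal basis $(h_j)$ of $H_0$. If $F$ is a Hilbert space, this means that $T$ is Hilbert-Schmidt (Hytönen et al., 2017, Chapter 9). Under Assumption 1 we therefore have

$$T\text{ is γ-radonifying}\iff\sum_j\hat h_j\,Th_j\text{ converges in }L^2(F). \tag{4}$$

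## 4. Spatial prediction via measurable linear extensions

An mlt acts on the drift through $\Lambda A$ and on the residual through $\Lambda\varepsilon$. In this Section we determine which pairs of actions occur. Consider the vector space

$$\Gamma=\{(f\circ A,\ f(\varepsilon)) : f\text{ is a real-valued mlt}\}.$$

**Lemma 2.** *(i) Let $(\phi_k,g_k)\in\Gamma$. If $\phi_k\to\phi$ pointwise on $\Theta$ and $g_k\to g$ weakly in $\mathcal G$, then $(\phi,g)\in\Gamma$.*

*(ii) Let $R:\Theta\to F$ be linear and $Z\in\mathcal G(F)$. If $(y^*R,y^*(Z))\in\Gamma$ for all $y^*\in F^*$, then some mlt satisfies $\Lambda A=R$ and $\Lambda\varepsilon=Z$.*

*Proof.* (i) By Mazur's lemma, we may replace the $k$-th pair by a convex combination of pairs of index at least $k$ so that $\|g_k-g\|_{L^2}\le2^{-k}$. The pointwise convergence of $\phi_k$ is preserved. Let $f_k$ be corresponding mlts, with domains $D_k$. The set $D$ of points of $\bigcap_kD_k$ at which $f_k$ converges is a Borel subspace. Put $f=\lim_k f_k$ on $D$, and $f=0$ elsewhere.

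We have $f_k(A\theta)\to\phi(\theta)$ for all $\theta$. By the Borel-Cantelli lemma, $f_k(\varepsilon)\to g$ almost surely. Finally, $f_k(\mathbb E[u\varepsilon])=\mathbb E[ug_k]\to\mathbb E[ug]$ for all $u\in L^2$. Thus $f$ is an mlt that realizes $(\phi,g)$.

(ii) Fix a sequence $(y_i^*)$ separating the points of $F$, and let $\iota y=(y_i^*(y))_i\in\mathbb R^{\mathbb N}$. By the Lusin-Souslin theorem (Kechris, 1995, Section 15.A), $\iota F$ is a Borel set and $\iota^{-1}$ is Borel on it. Let $f_i$, with domain $D_i$, realize $(y_i^*R,y_i^*(Z))$. Define $\Lambda x=\iota^{-1}\big((f_i(x))_i\big)$ on the Borel subspace

$$D=\Big\{x\in\bigcap_iD_i:\ (f_i(x))_i\in\iota F\Big\},$$

and $\Lambda=0$ elsewhere. At $A\theta$, at $\varepsilon$ and at $\mathbb E[u\varepsilon]$, the sequence $(f_i(x))_i$ equals respectively $\iota R\theta$, $\iota Z$ (almost surely) and $\iota\,\mathbb E[uZ]$. This gives all the required properties. ∎

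**Theorem 3.** *Let Assumption 2 hold and let $Z\in\mathcal G(F)$. There is an mlt with $\Lambda A=B$ and $\Lambda\varepsilon=Z$ if and only if*

$$B\theta=\mathbb E\big[\widehat{A\theta}\,Z\big]\qquad\text{for all }\theta\in\Theta_0. \tag{5}$$

*Proof.* Necessity follows from (3). For sufficiency, put $\Theta'\times\mathcal G$ and $\Theta\times\mathcal G$ in duality through

$$\langle(\phi,g),(\theta,u)\rangle=\phi(\theta)-\mathbb E[gu].$$

By Lemma 2(i), the subspace $\Gamma'=\Gamma\cap(\Theta'\times\mathcal G)$ is sequentially closed in the weak topology of this duality. We claim that it is closed.

In case (a), this topology is the weak\* topology on the dual of the separable Fréchet space $\Theta\times\mathcal G$. By the Krein-Šmulian theorem, a convex subset of the dual of a Fréchet space is weak\*-closed if its intersection with the polar of each neighborhood of zero is weak\*-closed (Schaefer, 1971, IV.6.4). By separability these polars are weak\*-compact and metrizable, so sequential closedness suffices. In case (b), the topology is the weak topology of the Banach space $\Theta'\times\mathcal G$. There $\Gamma'$ is norm-closed and convex, hence weakly closed.

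Now let $(\theta,u)$ annihilate $\Gamma'$. Since $(x^*A,x^*(\varepsilon))\in\Gamma'$ for every $x^*\in E^*$, we get $A\theta=\mathbb E[u\varepsilon]$. Thus $\theta\in\Theta_0$ and $u=\widehat{A\theta}$. By (5), $(\theta,u)$ also annihilates $(y^*B,y^*(Z))$ for every $y^*\in F^*$. As $\Gamma'$ is closed, the Hahn-Banach theorem shows that these pairs belong to $\Gamma'$. Lemma 2(ii) completes the proof. ∎

The passage from sequential closedness to closedness goes back to Banach (1932). It underlies the classification of inverse operators by Saint-Raymond (1976), and Matsumoto and Sullivan (2023) apply it to Gaussian processes; see also Ostrovskii (2001). Iterated limits of linear functionals are used to remove noise from particular signal spaces by Lev et al. (2015, Section 4).

Theorem 3 also justifies the common domain in Definition 1. For Gaussian $\varepsilon$, consider an unbiased Borel map that is an mlt in the usual sense for each $\theta$, with a domain depending on $\theta$. By the argument of Section 3 it satisfies (3), $\Lambda A=B$, and $\Lambda X_\theta=B\theta+\Lambda\varepsilon$ almost surely. Under Assumption 2, Theorem 3 with $Z=\Lambda\varepsilon$ yields an mlt with a common domain and the same predictions.

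Taking $F=E$, $B=A$ and $Z=0$ in Theorem 3 gives the following.

**Corollary 4.** *Let $\Theta$ and $A$ be as in Assumption 2. There is an mlt with $\Lambda X_\theta=A\theta$ almost surely for all $\theta$ if and only if $A\Theta\cap H=\{0\}$.*

For white noise, Lev et al. (2015) show that the analogous separation condition is sufficient for countable signal sets, but not in general. By Corollary 4, it is sufficient for every linear signal space covered by Assumption 2.

We finally fix a version of the Simple Kriging operator, under Assumption 1. With $(y_i^*)$ as above, choose $x^*_{ik}\in E^*$ such that

$$\|x^*_{ik}(\varepsilon)-P_{\mathcal G}\,y_i^*(\eta)\|_{L^2}\le2^{-k}.$$

Set $Lx=y$ if $\lim_kx^*_{ik}(x)=y_i^*(y)$ for all $i$, and $Lx=0$ if there is no such $y\in F$. Then

$$Lh=\mathbb E[\hat h\eta]\quad(h\in H),\qquad L\varepsilon=P_{\mathcal G}\eta,\qquad L(P_{\mathcal K}\varepsilon)=P_{\mathcal K}\eta. \tag{6}$$

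The first two identities follow as in Lemma 2. The third holds almost surely whenever Lemma 1 applies to $\varepsilon$, because $x^*_{ik}(P_{\mathcal K}\varepsilon)$ is within $2^{-k}$ of $P_{\mathcal K}y_i^*(\eta)$ in $L^2$.

## 5. An Operatorial Universal Kriging predictor

We ask for a predictor that is optimal in all coordinates at once.

**Problem 1 (Operatorial Universal Kriging).** *Find an unbiased mlt $\Lambda^*$ such that, for every unbiased mlt $\Lambda$ and every $y^*\in F^*$,*

$$\mathbb E\big[y^*(Y_\theta-\Lambda^*X_\theta)^2\big]\le\mathbb E\big[y^*(Y_\theta-\Lambda X_\theta)^2\big].$$

We identify two mlts whose predictions agree almost surely for every $\theta$. We denote by $M_A$ and $M_B$ the solutions of Problem 1 for the non-random targets $A\theta$ and $B\theta$, that is, the Best Linear Unbiased Estimators of the two means.

**Theorem 5.** *Let Assumption 1 hold.*

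*(i) For any vector space $\Theta$, if an unbiased mlt exists, then Problem 1 has a unique solution $\Lambda^*$. If $F$ is a Hilbert space, $\Lambda^*$ is the unique unbiased mlt minimizing $\mathbb E\|Y_\theta-\Lambda X_\theta\|^2$. In the Gaussian case, it minimizes $\mathbb E\,\ell(Y_\theta-\Lambda X_\theta)$ among unbiased mlts for every continuous convex $\ell\ge0$. In the Gaussian case, or if both $E$ and $F$ are Hilbert spaces,*

$$\Lambda^*X_\theta=M_BX_\theta+L(X_\theta-M_AX_\theta)\quad\text{a.s.} \tag{7}$$

*(ii) Let Assumption 2 also hold. Problem 1 has a solution if and only if*

$$\text{there is a γ-radonifying }T:H_0\to F\text{ with }TA\theta=B\theta\text{ for all }\theta\in\Theta_0. \tag{R}$$

*In that case $\Lambda^*$ is the unique mlt solving the Kriging system*

$$\begin{cases}\Lambda A=B,\\ \Lambda h=Lh\quad\text{for all }h\in H\ominus H_0.\end{cases} \tag{8}$$

*For any orthonormal basis $(h_j)$ of $H_0$, its error is the sum of two uncorrelated terms,*

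$$Y_\theta-\Lambda^*X_\theta=(\eta-L\varepsilon)+\sum_j\hat h_j\,(Lh_j-Th_j). \tag{9}$$

*If $F$ is a Hilbert space, the Kriging variance is therefore $\mathbb E\|\eta-L\varepsilon\|^2+\|T-L|_{H_0}\|_{HS}^2$.*

*(iii) Let Assumption 2 hold and let $(\varepsilon,\eta)$ be Gaussian. Then* (R) *holds if and only if there is a Borel map $\Phi:E\to F$, possibly nonlinear and biased, whose errors $\{Y_\theta-\Phi(X_\theta)\}_{\theta\in\Theta}$ are uniformly tight.*

Condition (R) is akin to the differentiability condition of semiparametric efficiency theory (van der Vaart, 1991). It involves only $\Theta_0$, and yet it guarantees exact unbiasedness on all of $\Theta$. The following paragraphs prove Theorem 5.

*Minimization of the error.* We use the classical principle of orthogonality to the unbiased estimators of zero (Lehmann and Scheffé, 1950). By Lemma 2(i),

$$\mathcal N=\{g\in\mathcal G:(0,g)\in\Gamma\}$$

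is a closed subspace of $\mathcal G$. Let $\Lambda_0$ be an unbiased mlt, with error $e_0=\eta-\Lambda_0\varepsilon$. In the Gaussian case, $(\varepsilon,e_0)$ is Gaussian by (3). Lemma 1 thus defines $P_{\mathcal N}e_0$, and Lemma 2(ii) gives an mlt $\Lambda_1$ with $\Lambda_1A=0$ and $\Lambda_1\varepsilon=P_{\mathcal N}e_0$.

The mlt $\Lambda^*=\Lambda_0+\Lambda_1$ is unbiased. Its error $e^*=e_0-P_{\mathcal N}e_0$ has coordinates orthogonal to $\mathcal N$. Any other unbiased mlt $\Lambda$ has error $e^*+\Delta$, where $\Delta=(\Lambda^*-\Lambda)\varepsilon$ has coordinates in $\mathcal N$. Hence

$$\mathbb E[y^*(e^*+\Delta)^2]=\mathbb E[y^*(e^*)^2]+\mathbb E[y^*(\Delta)^2]. \tag{10}$$

So $\Lambda^*$ solves Problem 1, and $\Lambda$ does so only if $\Delta=0$ almost surely. Equivalently, an unbiased mlt is the solution exactly when the coordinates of its error are orthogonal to $\mathcal N$.

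If $F$ is a Hilbert space, summing (10) over an orthonormal basis gives the claim on the mean squared error. In the Gaussian case, $\Delta$ is centered and independent of $e^*$, and Jensen's inequality gives the claim on convex losses.

*The plug-in representation.* Apply the same construction to the target $B\theta$, starting from $\Lambda_0$, and to the target $A\theta$, starting from the identity of $E$. This gives

$$M_B\varepsilon=\Lambda_0\varepsilon-P_{\mathcal N}\Lambda_0\varepsilon,\qquad M_A\varepsilon=\varepsilon-P_{\mathcal N}\varepsilon .$$

Consequently $\Lambda^*X_\theta=M_BX_\theta+P_{\mathcal N}\eta$ and $X_\theta-M_AX_\theta=P_{\mathcal N}\varepsilon$. Formula (7) follows from (6), and part (i) is proved.

*Feasibility of the unbiasedness constraint.* Let $\mathcal S=\{\hat h:h\in H_0\}$. If $\Lambda$ is an unbiased mlt, then $T=\Lambda|_{H_0}$ is bounded by (3), and $TA=B$ on $\Theta_0$. The series $\sum_j\hat h_jTh_j=P_{\mathcal S}\Lambda\varepsilon$ converges by Lemma 1, so (R) holds by (4).

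Conversely, assume (R). By (4), $Z=\sum_j\hat h_jTh_j$ belongs to $\mathcal G(F)$, and $\mathbb E[\hat hZ]=Th$ for $h\in H_0$. Thus (5) holds, and Theorem 3 supplies an unbiased mlt. By part (i), Problem 1 has a solution.

*The Kriging system and its error.* Theorem 3, applied with $F=\mathbb R$ and $B=0$, identifies the unbiased estimators of zero:

$$\mathcal N=\mathcal G\ominus\mathcal S=\{\hat h:h\in H\ominus H_0\}.$$

An unbiased mlt is therefore the solution if and only if $\mathbb E[\hat h(\eta-\Lambda\varepsilon)]=0$ for all $h\in H\ominus H_0$. By (3) and (6), this is the second equation of (8).

On $H_0$ we have $\Lambda^*=T$, since both maps are continuous in the norm of $H$ and agree on $A\Theta_0$. Hence $\mathbb E[\hat h(L\varepsilon-\Lambda^*\varepsilon)]$ equals $Lh-Th$ for $h\in H_0$, and vanishes for $h\in H\ominus H_0$. Expanding $L\varepsilon-\Lambda^*\varepsilon\in\mathcal G(F)$ by Lemma 1 gives (9). The two terms are uncorrelated because the coordinates of $\eta-L\varepsilon$ are orthogonal to $\mathcal G$. This proves part (ii).

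*Nonlinear predictors.* Under (R), the error of $\Lambda^*$ does not depend on $\theta$, so it is uniformly tight. For the converse we adapt the flat-prior argument of asymptotic minimax theory (van der Vaart and Wellner, 1996, Section 3.11).

Let $\Phi$ have uniformly tight errors. Since $\eta$ is tight, for each $\kappa\in(0,1/2)$ there is a compact, convex, symmetric set $K\subset F$ with

$$\mathbb P(\Phi(X_\theta)-B\theta\in K)\ge1-\kappa\qquad\text{for all }\theta. \tag{11}$$

If $A\theta=0$, then for every real $t$ the events $\{\Phi(\varepsilon)\in K\}$ and $\{\Phi(\varepsilon)-tB\theta\in K\}$ intersect. Thus $tB\theta\in2K$ for all $t$, and $B\theta=0$. The formula $TA\theta=B\theta$ therefore defines a linear map $T$ on $A\Theta_0$.

Take $\theta_1,\dots,\theta_n\in\Theta_0$ such that the $h_j=A\theta_j$ are orthonormal in $H$. Let $t_1,\dots,t_n$ be independent $N(0,\tau^2)$ variables, independent of $\varepsilon$, and put $\theta=\sum_jt_j\theta_j$. Then

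$$X_\theta=\sum_j(t_j+\hat h_j)h_j+\varepsilon',\qquad\varepsilon'=\varepsilon-\sum_j\hat h_jh_j,$$

and $\varepsilon'$ is independent of $(t_j,\hat h_j)_{j\le n}$. Condition on $\varepsilon'$ and on the sums $t_j+\hat h_j$. This fixes $\Phi(X_\theta)$, and leaves the $t_j$ independent and normal with variance $c^2=\tau^2/(1+\tau^2)$.

By Anderson's inequality, a centered Gaussian measure gives at least as much mass to $K$ as to any translate of $K$. Averaging (11) over $\theta$ thus gives $\mathbb P(c\sum_j\gamma_jTh_j\in K)\ge1-\kappa$. Since $K$ is closed, letting $\tau\to\infty$ yields

$$\mathbb P\Big(\sum_{j\le n}\gamma_jTh_j\in K\Big)\ge1-\kappa. \tag{12}$$

The case $n=1$ shows that $T$ is bounded, so it extends to $H_0$. By the Gram-Schmidt process, $H_0$ has an orthonormal basis $(h_j)$ contained in $A\Theta_0$. By (12), the partial sums of $\sum_j\gamma_jTh_j$ are uniformly tight. A series of independent symmetric terms with this property converges almost surely (Itô and Nisio, 1968). An almost surely convergent Gaussian series also converges in $L^2(F)$ (Hytönen et al., 2017, Section 6.4). Hence (R) holds, and the proof of Theorem 5 is complete. ∎

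## 6. Operatorial Kriging and finite-dimensional approximations

The construction of Section 4 allows limits to be iterated indefinitely. We now ask when a single limit is enough.

Recall that a Banach space is *quasi-reflexive* if it has finite codimension in its bidual. The separable space $F$ has the *bounded approximation property* if some sequence of bounded finite-rank operators $\pi_k$ converges strongly to its identity.

Let $\mathcal C_0$ be the class of all continuous maps $E\to F$, linear or not. For a countable ordinal $\alpha>0$, let $\mathcal C_\alpha$ consist of the Borel maps $\Phi$ for which some sequence $\Phi_k\in\bigcup_{\beta<\alpha}\mathcal C_\beta$ satisfies $\Phi_k(X_\theta)\to\Phi(X_\theta)$ in probability for every $\theta$.

**Theorem 6.** *Let $\Theta$ be a separable Banach space, and consider models with bounded $A$ and $B$.*

*(i) Suppose that $\Theta$ is quasi-reflexive and $F$ has the bounded approximation property. For every unbiased mlt $\Lambda$ there are bounded finite-rank operators $\Lambda_k:E\to F$, not necessarily unbiased, such that $\Lambda_kX_\theta\to\Lambda X_\theta$ in $L^2(F)$ for every $\theta$.*

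*(ii) Suppose that $\Theta$ is not quasi-reflexive. For every countable ordinal $\alpha$ there is a Gaussian model with $E=L^2(0,1)$, $F=\mathbb R$ and injective data covariance, whose Kriging predictor has zero error and has no version in $\mathcal C_\alpha$.*

The corresponding dichotomy for noiseless inversion is known (see Ostrovskii, 2001). Theorem 6 transfers it to prediction, where the residual must be controlled as well.

### *6.1. Quasi-reflexive parameter spaces*

Equip $W=A\Theta+H$ with the quotient norm induced by $(\theta,h)\mapsto A\theta+h$. As a quotient of $\Theta\times H$, it is a separable quasi-reflexive Banach space, continuously embedded in $E$. The restriction $S=\Lambda|_W$ is bounded, by unbiasedness and (3).

If an mlt $Q$ restricts to a finite sum $\sum_l\phi_l(\cdot)y_l$ on $W$, with $\phi_l\in W^*$, then

$$\|QX_\theta\|_{L^2(F)}\le\sum_l\big(|\phi_l(A\theta)|+\|\phi_l|_H\|_{H^*}\big)\|y_l\|. \tag{13}$$

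Indeed, (3) gives $Q\varepsilon=\sum_l\hat a_ly_l$, where $a_l\in H$ is the Riesz representative of $\phi_l|_H$.

Let $\mathcal M$ be the norm closure in $W^*$ of the restrictions of elements of $E^*$. Its annihilator $\mathcal M^\perp\subset W^{**}$ meets $W$ only at zero, so it has a finite basis $z_1,\dots,z_r$. By the Hahn-Banach theorem there are $\Psi_j\in W^{***}$ that vanish on $W$ and satisfy $\Psi_j(z_i)=\delta_{ij}$.

Helly's lemma gives $\psi_{jk}\in W^*$, of norm at most $\|\Psi_j\|+1$, that agree with $\Psi_j$ on $z_1,\dots,z_r$ and on the first $k$ terms of a dense sequence of $W$. Thus $z_i(\psi_{jk})=\delta_{ij}$, and $\psi_{jk}\to0$ pointwise on $W$ as $k\to\infty$. In particular, the restrictions to $H$ tend to zero weakly. Passing to convex combinations as in Lemma 2, we may also assume $\|\psi_{jk}|_H\|_{H^*}\to0$.

The vectors $v_{jk}=(\pi_kS)^{**}z_j$ lie in $F$ and are bounded in $k$. The finite-rank operator

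$$S_k=\pi_kS-\sum_{j\le r}\psi_{jk}(\cdot)\,v_{jk}$$

satisfies $z_i(y^*S_k)=0$ for all $i$ and $y^*$. Its coefficient functionals therefore belong to $\mathcal M$. Approximating them by elements of $E^*$, we obtain a bounded finite-rank operator $\Lambda_k$ on $E$ such that $\Lambda_k|_W-S_k$ is a finite sum $\sum_l\phi_l(\cdot)y_l$ with $\sum_l\|\phi_l\|\|y_l\|\le1/k$.

By (13), $(\Lambda_k-\pi_k\Lambda)X_\theta\to0$ in $L^2(F)$. By dominated convergence, $\pi_k\Lambda X_\theta\to\Lambda X_\theta$ in $L^2(F)$. This proves (i).

### *6.2. All other separable Banach parameter spaces*

A map is of Borel class $\beta$ if the preimages of closed sets are of multiplicative class $\beta$. We use the following consequence of theorems of Saint-Raymond and Ostrovskii (Ostrovskii, 2001, Corollary 3.4). If $\Theta$ is separable and not quasi-reflexive, then for every countable $\beta\ge1$ there is a bounded injective operator $A_1:\Theta\to\ell^2$ whose inverse, defined on its range, is of Borel class $\beta$ and of no smaller class.

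Take $\beta=\alpha+3$. Define $V:\ell^2\to L^2(0,1)$ and the model by

$$(Va)(t)=\sum_{k\ge0}a_k\frac{t^k}{k!},\qquad A=VA_1,\qquad\varepsilon(t)=\sqrt t\,\sum_{k\ge0}\gamma_k\frac{t^k}{k!},\qquad\eta=0 .$$

The operator $V$ is bounded and injective. Since $A_1^{-1}=A^{-1}\circ V$ on $A_1\Theta$, the map $A^{-1}$ is not of Borel class $\alpha+2$. The covariance of $\varepsilon$ is injective because the functions $t^{k+1/2}$ span a dense subspace of $L^2(0,1)$.

Every element of $A\Theta$ is an entire function $q$, and every element of $H$ has the form $\sqrt t\,p(t)$ with $p$ entire. The identity $tp^2=q^2$ forces $p=q=0$, by comparing the orders of vanishing at zero. Hence $\Theta_0=\{0\}$. By Theorem 5, for every $B\in\Theta^*$ the Kriging predictor exists and has zero error.

Give $A\Theta$ the metric of $E$. By transfinite induction and bounded convergence, $v\mapsto\mathbb E\arctan\Phi(v+\varepsilon)$ is of Baire class at most $\alpha$ on $A\Theta$ whenever $\Phi\in\mathcal C_\alpha$. Suppose that for every $B$ the Kriging predictor had a version in $\mathcal C_\alpha$. Then every function $\arctan\circ B\circ A^{-1}$ would be of Baire class at most $\alpha$, and so every $B\circ A^{-1}$ would be of Borel class $\alpha+1$.

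Using a countable norming subset of $\Theta^*$, we would conclude that $A$ maps closed balls to sets of multiplicative class $\alpha+1$. Each open subset of $\Theta$ is a countable union of closed balls, so $A^{-1}$ would be of Borel class $\alpha+2$. This contradiction proves (ii). ∎

## 7. Discussion: applications and the role of the assumptions

*Classical drifts.* Consider a field in a separable Banach space $\mathcal B$ with mean $\sum_{l\le p}f_l(\boldsymbol s)\beta_l$, where the $\beta_l\in\mathcal B$ are unknown. Suppose that the regressor vector at $\boldsymbol s_0$ is a linear combination of those at the data sites. The coefficients of this combination define an unbiased predictor. By Theorem 5, Operatorial Universal Kriging then has a unique solution for every Gaussian field, and for every second-order field if $\mathcal B$ is a Hilbert space. No condition on the covariance is needed.

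For a constant mean, $\mathbf 1M_B$ is unbiased for $A\theta$ and its error has coordinates orthogonal to $\mathcal N$. Thus $M_A=\mathbf 1M_B$, and (7) becomes the first formula in (2).

The second formula in (2) cannot always be read literally, even under its original hypotheses. Let $\zeta$ be a centered stationary Gaussian process on $\mathbb R$ with covariance $e^{-t^2/2}$. Observe the stationary $L^2(0,1)$-valued field $\mathcal X_s(t)=m(t)+\zeta(s+t)$ at $s=0$ and $s=1$. The covariance $C$ is injective because the spectral density of $\zeta$ is positive.

By the spectral representation, each function $t\mapsto\mathbb E[u\zeta(t)]$ is entire and tends to zero at infinity along $\mathbb R$. If $\mathbf 1m=\mathbb E[u\varepsilon]$, this function has period one, so it vanishes and $m=0$. Since the range of $C$ lies in $H$, the operator $\mathbf 1'C^{-1}\mathbf 1$ has domain $\{0\}$. Theorem 5 still applies, with $H_0=\{0\}$. The mean is recovered exactly from the two curves, and Ordinary Kriging has the same error as Simple Kriging.

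*A non-closed drift.* Let $\varepsilon$ be a Brownian motion in $E=C[0,1]$, and let $\Theta=F=L^1(0,1)$, with $(\varepsilon,\eta)$ Gaussian. For $a>0$ put

$$(A\theta)(t)=\int_0^t\theta(r)\,dr,\qquad(B\theta)(t)=\int_0^t(t-r)^{a-1}\theta(r)\,dr.$$

The space of means is neither closed nor contained in $H$. Here $\Theta_0=L^2(0,1)$, which $A$ maps isometrically onto $H$. An integral operator from $L^2(0,1)$ to $L^1(0,1)$ with kernel $k$ is γ-radonifying exactly when $\int_0^1\|k(t,\cdot)\|_{L^2}\,dt<\infty$ (Hytönen et al., 2017, Chapter 9). The Kriging predictor therefore exists if and only if $a>1/2$. For $a\le1/2$, no Borel predictor has uniformly tight errors.

*The role of Assumption 1.* For general non-Gaussian laws, the restriction to Hilbert targets is necessary up to isomorphism, even when the mean is known.

**Proposition 7.** *If Problem 1 has a solution in every model with $\Theta=\{0\}$, $E=\ell^2$ and target space $F$, then $F$ is isomorphic to a Hilbert space.*

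*Proof.* Let $\nu$ be the standard normal law and $U$ a linear isometry of $L^2(\nu)$. Take $\omega\sim\nu$ and symmetric random signs $\sigma_1,\sigma_2$, all independent. Let $(\xi_j)$ be an orthonormal basis of

$$\mathcal K=\{\sigma_1g(\omega)+\sigma_2(Ug)(\omega):g\in L^2(\nu)\},$$

and set $\varepsilon=(2^{-j}\xi_j)_j$, so that $\mathcal G=\mathcal K$. For $f\in L^2(\nu;F)$, let $\eta=\sigma_1f(\omega)$. Comparing $\Lambda^*$ with its perturbations by bounded rank-one operators shows that

$$y^*(\Lambda^*\varepsilon)=P_{\mathcal K}\,y^*(\eta)=\tfrac12\big(\sigma_1\,y^*f+\sigma_2\,U(y^*f)\big)(\omega).$$

Hence $\tilde f=2\,\mathbb E[\sigma_2\Lambda^*\varepsilon\mid\omega]$ belongs to $L^2(\nu;F)$ and satisfies $y^*\tilde f=U(y^*f)$ for all $y^*$. By the closed graph theorem, $U\otimes I_F$ is bounded.

A change of density transfers this conclusion to the isometries of $L^2(\mathbb R)$, among them the Hartley transform. The Fourier transform is a linear combination of the Hartley transform and its reflection. It is therefore bounded on square-integrable functions with values in the complexification of $F$. By Kwapień (1972), this holds only for spaces isomorphic to Hilbert spaces. ∎

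*The role of Assumption 2.* Separability cannot be omitted in case (a). Let $\Theta$ be the space of complex measures on the circle carried by sets of Hausdorff dimension at most $3/4$, viewed as a real Banach space under the total variation norm. Let $A\theta$ be the sequence of Fourier coefficients, and let $\varepsilon$ be complex Gaussian white noise, both in $E=\ell^2(\mathbb Z,(1+n^2)^{-1})$. Then $H=\ell^2(\mathbb Z)$, and $\Theta_0=\{0\}$ because these measures are singular.

Nevertheless, no Borel map distinguishes $\theta=0$ from all $\theta\ne0$ almost surely (Lev et al., 2015, Theorem 1.1). So Corollary 4 fails for this space. The existence criterion fails as well. Take $B\theta=\operatorname{Re}\sum_{t\in N}\theta(\{t\})$, where $N$ is a non-Borel set. This functional is bounded and satisfies (R) trivially. An unbiased mlt would make $t\mapsto\Lambda A\delta_t$ a Borel function equal to the indicator of $N$, which is impossible.

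## 8. Conclusion and further research

Our findings can be summarized as follows.

1. For Gaussian fields in Banach spaces, and for second-order fields with Hilbert targets, the Operatorial Universal Kriging predictor exists and is unique as soon as one unbiased mlt exists. Stationarity and invertibility of the covariance play no role.

2. If Assumption 2 also holds, existence is equivalent to condition (R). The price of the unknown drift is the second term in (9), and it depends only on the means lying in the Cameron-Martin space.

3. For a separable Banach parameter space and targets with the bounded approximation property, finite-rank predictors approximate the optimum in every model exactly when the parameter space is quasi-reflexive.

We have assumed the covariance to be known, and the approximation in Theorem 6 comes with no rate. Rates for specific drifts and the effect of estimating the covariance are left for further study.

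## References

Banach S. Théorie des opérations linéaires. Monografje Matematyczne, Warszawa, 1932.

Bogachev V. Gaussian measures. American Mathematical Society, 1998.

Giraldo R, Delicado P, Mateu J. Ordinary kriging for function-valued spatial data. Environmental and Ecological Statistics 2011;18(3):411–26.

Hytönen T, van Neerven J, Veraar M, Weis L. Analysis in Banach Spaces, Volume II. Springer, 2017.

Itô K, Nisio M. On the convergence of sums of independent Banach space valued random variables. Osaka Journal of Mathematics 1968;5:35–48.

Kechris AS. Classical Descriptive Set Theory. Springer, 1995.

Klebanov I, Sprungk B, Sullivan TJ. The linear conditional expectation in Hilbert space. Bernoulli 2021;27(4):2267–99.

Kwapień S. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Studia Mathematica 1972;44:583–95.

LaGatta T, Hahn PR. A structural approach to coordinate-free statistics. 2014. arXiv:1405.0110.

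Lehmann EL, Scheffé H. Completeness, similar regions, and unbiased estimation, Part I. Sankhyā 1950;10:305–40.

Lev N, Peled R, Peres Y. Separating signal from noise. Proceedings of the London Mathematical Society 2015;110(4):883–931. arXiv:1312.6843.

Luschgy H. Linear estimators and radonifying operators. Theory of Probability & Its Applications 1996;40(1):167–75.

Mandelbaum A. Linear estimators and measurable linear transformations on a Hilbert space. Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 1984;65(3):385–97.

Matsumoto T, Sullivan TJ. Images of Gaussian and other stochastic processes under closed, densely-defined, unbounded linear operators. 2023. arXiv:2305.03594.

Menafoglio A, Petris G. Kriging for Hilbert-space valued random fields: the operatorial point of view. Journal of Multivariate Analysis 2016;146:84–94.

Menafoglio A, Secchi P, Dalla Rosa M. A Universal Kriging predictor for spatially dependent functional data of a Hilbert space. Electronic Journal of Statistics 2013;7:2209–40.

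Morley TD. A Gauss-Markov theorem for infinite-dimensional regression models with possibly singular covariance. SIAM Journal on Applied Mathematics 1979;37(2):257–60.

Nerini D, Monestiez P, Manté C. Cokriging for spatial functional data. Journal of Multivariate Analysis 2010;101(2):409–18.

Ostrovskii MI. Weak\* sequential closures in Banach space theory and their applications. In *General Topology in Banach Spaces*; Nova Science, 2001. arXiv:math/0203139.

Owhadi H, Scovel C. Conditioning Gaussian measure on Hilbert space. Journal of Mathematical and Statistical Analysis 2018;1(1).

Parzen E. An approach to time series analysis. Annals of Mathematical Statistics 1961;32(4):951–89.

Saint-Raymond J. Espaces à modèle séparable. Annales de l'Institut Fourier 1976;26(3):211–56.

Schaefer HH. Topological Vector Spaces. Springer, 1971.

Steinwart I. Conditioning of Banach space valued Gaussian random variables: an approximation approach based on martingales. 2024. arXiv:2404.03453.

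Tappe S. Linear estimators for Gaussian random variables in Hilbert spaces. 2023. arXiv:2305.11083.

van der Vaart AW. On differentiable functionals. Annals of Statistics 1991;19(1):178–204.

van der Vaart AW, Wellner JA. Weak Convergence and Empirical Processes. Springer, 1996.
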